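# SVR-based Estimation of Unstable Linear Systems from Few Roll-outs: Complexity and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the support vector regression (SVR) estimator of Ding et al. for an unknown linear system with $n$ states and $m$ inputs, observed over $N$ roll-outs of length $T$. Existing guarantees that cover general unstable systems require $N$ to be of order $n$. We show that the required number is governed instead by the rank $r$ of a correction that removes the exponential growth of the state matrix. This rank is at most the number of inputs of a stabilizable system and at most the number of outputs of a detectable one. With $N\ge 2r$, the estimator attains the minimax rate $\sqrt{(n+m)/(NT)}$ up to a logarithmic factor. For fixed $N$, it is consistent if and only if no explosive eigenvalue has geometric multiplicity above $N$, and no tuning of its parameter $\gamma$ lowers this threshold. With $N\ge n$, the bound can be made independent of the system matrices. As an application, a stable observer with near-optimal performance is learned from twice as many roll-outs as there are outputs.

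## 1 Introduction

A model-based observer is only as reliable as the model behind it. When the model is learned from data, the designer needs an error bound that holds for a finite sample. For unstable plants, data are usually collected in several roll-outs, with a reset between them. Resets are often the expensive part of an experiment, so it matters how many are needed.

For one roll-out, Simchowitz et al. [3] analyzed ordinary least squares (OLS) when the spectral radius is at most one. Faradonbeh et al. [4] and Sarkar and Rakhlin [5] allowed *explosive* eigenvalues, meaning those of modulus above one, provided each has geometric multiplicity one. Their constants depend on the Jordan decomposition. Without the multiplicity condition, OLS on one roll-out is inconsistent [5–7].

For many roll-outs, no stability assumption is needed. Dean et al. [2] used the last transition of each of $N\gtrsim n+m$ roll-outs. Ding et al. [1] proposed an SVR estimator that trades bias against variance through a parameter $\gamma$. They stated an $\mathcal O(1/\sqrt N)$ bound for it and used that bound for observer design. Tu et al. [8] obtained the optimal dependence on $NT$ when $N\gtrsim n$, while their upper bounds for smaller $N$ exclude explosive eigenvalues. Zhou and Tu [9] recently proved instance-optimal bounds for systems that are strictly stable or observed over $N\gtrsim n$ roll-outs. For noise-free data, the minimal number of experiments was characterized by Heij [10].

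To our knowledge, the range $1<N\ll n$ has remained open for noisy explosive systems. There are two obstacles: 1) the Gram matrix grows exponentially and does not concentrate around its mean; 2) the usual self-normalized bound needs a deterministic matrix comparable to the Gram matrix in every direction. We handle the first by treating the Gram determinant as a polynomial in the noise and evaluating it at one noise sequence, built from a stabilizing correction. We handle the second by regularizing each group of roll-outs with the Gram matrix of the other groups.

**Table 1.** Comparison of spectral-norm guarantees. Here $g(A)$ is the largest geometric multiplicity of an explosive eigenvalue, and $\kappa_r$ is defined in (2).

| Paper | State matrix | Roll-outs | Error |
|---|---|---|---|
| [3] | $\rho(A)\le1$ | $1$ | $\tilde{\mathcal O}(1/\sqrt T)$ |
| [5] | $g(A)\le 1$ | $1$ | $\tilde{\mathcal O}(1/\sqrt T)$ |
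| [2] | any | $\gtrsim n+m$ | $\mathcal O(\sqrt{(n+m)/N})$ |
| [8, 9], no inputs | any | $\gtrsim n$ | $\mathcal O(\sqrt{n/(NT)})$ |
| Theorem 1(a) | enters through $\log\kappa_r$ and $\log(1+M)$ | $\ge 2r$ | $\tilde{\mathcal O}(\sqrt{(n+m)/(NT)})$ |
| Theorem 1(b) | any | $\ge n$ (necessary) | $\tilde{\mathcal O}(\sqrt{(n+m)/(NT)})$ |
| Theorem 2 | any | $\ge g(A)$ (necessary) | $\tilde{\mathcal O}(1/\sqrt T)$ |

This paper makes three contributions.

- We replace Theorem 1 of [1] by a bound for the same estimator that decays with the total sample size $NT$ and holds for all $\gamma$ simultaneously. It is nearly minimax optimal with $2r$ roll-outs, regardless of the state dimension.
- We determine the exact number of roll-outs that the estimator needs for each system. When the noise covariance is unknown, we also show that no estimator has a better worst-case threshold.
- We derive stability and performance guarantees for an observer with $p$ outputs learned from $2p$ roll-outs.

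Section 2 sets up the problem, and Section 3 contains the main results. Sections 4 and 5 treat gain design and observer performance. Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $|\cdot|$ the Euclidean norm. We write $\preceq$ for the semidefinite order, $\rho$ for the spectral radius and $s_{\min}$ for the smallest singular value. $\Pi_X$ is the orthogonal projection onto the row space of $X$, and $\mathcal B(c,h)=[c-h,c+h]$.

## 2 Problem Setup

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$, where $p\le n$. The noises $w_k\sim\mathcal N(0,\Sigma_w)$ and $v_k\sim\mathcal N(0,\sigma_v^2I)$, with $\sigma_v>0$, are white and mutually independent. The matrix $C$ is known.

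**Assumption 1.** The matrices $A,B,\Sigma_w$ are unknown, with $\|A\|,\|B\|\le M$ and $0\prec\Sigma_w\preceq\sigma_w^2I$.

This includes the setting of [1]. We assume neither invertibility nor stabilizability. Let $g(A)$ be the largest geometric multiplicity of an eigenvalue of modulus above one, with $g(A)=0$ if there is none. For $0\le r\le n$, define
$$\kappa_r=\min_{\operatorname{rank}(A-A_0)\le r}\ \max_{0\le k\le T}\|A_0^k\|\ \ge 1, \tag{2}$$
where $A_0$ is real. Then $\kappa_n=1$, and $\kappa_r=1$ whenever at most $r$ singular values of $A$ exceed one. If $(A,C)$ is detectable, a stable choice $A_0=A-LC$ bounds $\kappa_p$ uniformly in $T$. Stabilizability of $(A,B)$ bounds $\kappa_{\min\{m,n\}}$ in the same way. The estimator does not use $r$ or $A_0$.

### 2.1 Data Collection

As in [1], we run $N\ge1$ independent roll-outs from $x_0^i=0$ with independent inputs $u_k^i\sim\mathcal N(0,\sigma_u^2I)$, $\sigma_u>0$. States and inputs are recorded up to time $T\ge3$. Let $X,X_+,U,W$ have columns $x_k^i,x_{k+1}^i,u_k^i,w_k^i$, for $1\le i\le N$ and $0\le k<T$. Put
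$$Z=\begin{bmatrix}X\\U\end{bmatrix},\quad G=ZZ^\top,\quad N_0=(T-1)N,\quad \sigma^2=\min\{\sigma_u^2,\lambda_{\min}(\Sigma_w)\}.$$

### 2.2 SVR Procedure

Write $\Theta=[A,\ B]$, so that $X_+=\Theta Z+W$. Eliminating the slack variables in the quadratic-loss SVR program of [1] gives the ridge estimator
$$\tilde\Theta=[\tilde A,\ \tilde B]=\arg\min_{\Theta'}\ \|X_+-\Theta'Z\|_F^2+\gamma\|\Theta'\|_F^2 .$$
We allow $\gamma=0$, which is OLS, and then take any minimizer. Let $\Delta\Theta=[\Delta A,\ \Delta B]=\Theta-\tilde\Theta$. When $G\succ0$, the normal equations give
$$\gamma\tilde\Theta G^{-1}-\Delta\Theta=WZ^\top G^{-1},\qquad \Delta\Theta=(\gamma\Theta-WZ^\top)(G+\gamma I)^{-1}. \tag{3}$$

### 2.3 Observer Synthesis

The observer is $\tilde x_{k+1}=\tilde A\tilde x_k+\tilde Bu_k+L(y_k-C\tilde x_k)$. With $z_k=(x_k;u_k)$, its error $e_k=\tilde x_k-x_k$ obeys
$$e_{k+1}=(\tilde A-LC)e_k-\Delta\Theta z_k-w_k+Lv_k. \tag{4}$$
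Performance is measured by $J=\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E|e_k|^2$, on a fresh run with the training data and the initial states held fixed.

## 3 Error Bound Analysis with Few Roll-outs

Fix $0<\delta<1$. For $0\le r\le\min\{n,N\}$, set
$$\beta_r=\frac{112\,nNT(1+M)(\sigma_w+M\sigma_u)\,\kappa_r}{\sigma\delta},\qquad \ell_r=\min\Big\{n,\Big\lceil\frac N{N-r}\Big\rceil\Big\},$$
where $\ell_r=n$ if $r=N$. In particular, $\ell_r\le2$ when $N\ge2r$. Call a number $D$ *admissible* if it satisfies one of the following conditions:

**(a)** $D\ge\ell_r\,(n\log\beta_r+m)$ for some $0\le r\le\min\{n,N\}$.

**(b)** $N\ge n\ge2$ and $D\ge 2n\log\frac{eN}{\nu}+m+\big(1+\frac n\nu\big)\log\frac1\delta$, where $\nu=N-n+1$.

Dividing $x,u,w$ by $\sigma$ changes neither $\Theta$ nor $\beta_r$, so we state the next three lemmas for $\sigma=1$. Let $\xi_k^i=(\Sigma_w^{-1/2}w_k^i;\,u_k^i/\sigma_u)$, a standard Gaussian vector. For a horizon $t\in\{T-1,T\}$ and a set $\mathcal I$ of roll-outs, define
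$$V_t(\mathcal I)=\sum_{i\in\mathcal I}\sum_{k<t}x_k^ix_k^{i\top},\qquad S_t(\mathcal I)=\sum_{i\in\mathcal I}\sum_{k<t}x_k^i\xi_k^{i\top}.$$
We omit $\mathcal I$ when it contains all roll-outs, and we put $\mu=(1+M)^{-2}$.

The first lemma says that $r$ roll-outs already capture all the exponential growth of the Gram determinant.

**Lemma 1.** *Let $0\le r\le\min\{n,N\}$ and $t\in\{T-1,T\}$. There is a deterministic $Q\succ0$ such that, for every fixed $\mathcal I$ with $|\mathcal I|\ge r$, each of the inequalities*
$$\mu I+V_t\preceq\beta_r^4Q,\qquad \det\big(\mu I+V_t(\mathcal I)\big)\ge\beta_r^{-6n}\det Q$$
*holds with probability at least $1-\delta/(8N)$.*

*Proof.* See Appendix B.

When $N\ge n$, a comparison with a Wishart matrix removes all dependence on the system.

**Lemma 2.** *Let $N\ge n\ge2$ and $t\in\{T-1,T\}$. There is a deterministic $Y\succ0$ such that, with probability at least $1-\delta/4$,*
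$$Y\preceq V_t,\qquad \log\det(I+Y^{-1}V_t)\le 11n\log\frac{eN}\nu+\frac{3n}\nu\log\frac1\delta .$$

*Proof.* See Appendix C.

These two lemmas control the correlation between states and noise.

**Lemma 3.** *Let $D$ be admissible and $t\in\{T-1,T\}$. With probability at least $1-3\delta/8$,*
$$S_tS_t^\top\preceq112D\,(V_t+\mu I).$$

*Proof.* See Appendix D.

We now return to general $\sigma$ and state the main result.

**Theorem 1.** *Under Assumption 1, let $D$ satisfy (a) or (b), and let $N_0\ge1800D$. With probability at least $1-\delta$, we have $\lambda_G:=\lambda_{\min}(G)\ge\sigma^2N_0/8$ and, for all $\gamma\ge0$ simultaneously,*
$$\big\|(\gamma\tilde\Theta G^{-1}-\Delta\Theta)G^{1/2}\big\|\le22\sigma_w\sqrt D,\qquad \big\|\gamma\tilde\Theta G^{-1}-\Delta\Theta\big\|\le\frac{63\sigma_w}{\sigma}\sqrt{\frac D{N_0}}. \tag{5}$$

*Proof.* See Appendix E.

The adjustable error intervals and the bias-variance trade-off sought in [1] take the following form.

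**Corollary 1.** *On the event of Theorem 1, for all $\gamma\ge0$ and all $i,j$,*
$$\Delta\Theta_{ij}\in\mathcal B\Big(\gamma(\tilde\Theta G^{-1})_{ij},\ 22\sigma_w\sqrt{D\,(G^{-1})_{jj}}\Big),$$
$$\|\Delta\Theta\|\le\epsilon:=22\sigma_w\sqrt{\frac{D}{\lambda_G+\gamma}}+\frac{\sqrt2M\gamma}{\lambda_G+\gamma}. \tag{6}$$

*Proof.* See Appendix E.

Suppose $\sigma_w/\sigma$ is bounded. For $N\ge2r$, the error in (5) is
$$\mathcal O\Big(\sqrt{\frac{n\log\beta_r+m}{NT}}\Big).$$
This is optimal up to the logarithm. Indeed, even with $A=0$ known, estimating $B$ is a Gaussian regression with $NT$ samples, whose minimax error has order $\sqrt{(n+m)/(NT)}$. The system enters only through $\log\kappa_r$ and $\log(1+M)$, although $\kappa_r$ can be very large if $A$ is close to a matrix with $g>r$.

Under (b), the bound (5) does not depend on $A$, $B$ or $M$. For $N\ge(1+c)n$ with fixed $c>0$, one may take $D=\mathcal O(n+m+\log(1/\delta))$. Where the bounds of [8, 9] apply, they allow more general noise and are finer for individual systems. Our gain over them is in the number of roll-outs.

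**Remark 1.** Theorem 1 of [1] bounds the rows of $(\gamma\tilde A-\Delta A)/(1+\gamma)$ by $\mathcal O(1/\sqrt N)$. Its proof treats the SVR estimate as the OLS estimate divided by $1+\gamma$, which is valid when $G=I$. For fixed $\gamma>0$ and $T$, however, $\tilde A\to A$ as $N\to\infty$, so that quantity tends to $\gamma A/(1+\gamma)$. The factor $G^{-1}$ in (5) is the necessary correction. We use no result of [1] in our proofs.

The next theorem shows that the condition $r\le N$ cannot be relaxed.

**Theorem 2.** *Fix $N\ge1$ and let $T\to\infty$. In (i) and (ii), the system is fixed and $c>0$ does not depend on $T$ or $\gamma$.*

*(i) If $N\ge g(A)$, then for large $T$, with probability at least $1-1/T$, we have $\|\Delta\Theta\|\le c\big(\sqrt{(\log T)/T}+\gamma/T\big)$ for all $\gamma\ge0$.*

*(ii) If $N<g(A)$, then with probability tending to one, $\|\Delta\Theta\|\ge c$ for all $\gamma\ge0$.*

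*(iii) If $N<n$, no estimator of $A$ is consistent at every system with $B=0$, $\|A\|\le2$, $\operatorname{rank}A\le N+1$ and $I/4\preceq\Sigma_w\preceq I$.*

*Proof.* See Appendix F.

Part (ii) covers data-dependent choices of $\gamma$. It extends the single-roll-out inconsistency of OLS in [5–7]. The systems in (iii) have $\kappa_{N+1}=1$, so by Theorem 1 one additional roll-out makes OLS uniformly consistent on that class.

## 4 Results on Gain Design

This section and the next combine Theorem 1 with standard perturbation arguments, as in [2, 14]. Define the stability margin
$$\operatorname{mg}(F)=\inf_{|z|\ge1}s_{\min}(zI-F).$$
It is positive exactly when $\rho(F)<1$.

**Theorem 3.** *Suppose $\operatorname{mg}(A-KC)\ge\alpha>0$ for some unknown gain $K$, and $N\ge2p$. Let $D=2(n\log\beta_p+m)$, with $\kappa_p$ replaced by $1/\alpha$, and let $N_0\ge1800D$. With probability at least $1-\delta$, the following holds for every $\gamma$ for which $\epsilon\le\alpha/3$ in (6). The set*
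$$\mathcal L=\{L:\operatorname{mg}(\tilde A-LC)\ge2\alpha/3\}$$
*contains $K$, and every $L\in\mathcal L$ satisfies $\operatorname{mg}(A-LC)\ge\alpha/3$.*

*Proof.* See Appendix G.

## 5 Results on Observer Performance

For stable $F-LC$, define
$$j(F,L)=\big\|(zI-F+LC)^{-1}[\Sigma_w^{1/2},\ \sigma_vL]\big\|_{\mathcal H_2}.$$
Thus $j(A,K)^2$ is the mean square error of the observer that uses the true model and the gain $K$. For this design step we take the noise covariances as known.

**Theorem 4.** *On the event of Theorem 3, suppose $\epsilon\le\alpha/3$ and let $L$ minimize $j(\tilde A,\cdot)$ over $\mathcal L$. If the plant is operated so that $\limsup_t\frac1t\sum_{k<t}\mathbb E|z_k|^2\le P_z^2$, then*
$$\sqrt J\le j(A,K)+\frac{3\epsilon}{2\alpha}\big(j(A,K)+P_z\big).$$

*Proof.* See Appendix G.

Taking $K$ to be the Kalman gain and $\gamma$ bounded, the learned observer is within $\tilde{\mathcal O}(\sqrt{(n+m)/(NT)})$ of the optimal performance. The power condition holds, for example, under stabilizing feedback. It controls the term $\Delta\Theta z_k$ in (4).

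## 6 Examples

The unstable benchmark in [1] has the distinct eigenvalues $1.01$ and $1.01\pm0.01\sqrt2$. Hence $g(A)=1$, and two roll-outs already give $\ell_1=2$.

Next, let $n$ be even and $A=\operatorname{diag}(P,P)$, where $P$ is the cyclic permutation matrix of size $n/2$ with one nonzero entry changed to $2$. All eigenvalues of $A$ are explosive, $g(A)=2$, $\|A\|=2$ and $\kappa_2=1$. One roll-out fails for every $\gamma$, and two give consistency. With $B$ bounded and the noise levels fixed, four give error $\mathcal O(\sqrt{(n\log(nT/\delta)+m)/T})$ in every dimension. The results of [3–5] do not apply to this system, and those of [2, 8, 9] require of order $n$ roll-outs.

Finally, $A=2I_n$ has $g(A)=n$. The threshold $N\ge n$ in (b) is therefore exact.

## 7 Conclusion

The SVR estimator is consistent exactly when the number of roll-outs reaches the largest geometric multiplicity of an explosive eigenvalue. A number of roll-outs equal to twice the rank of a stabilizing correction gives the minimax rate up to a logarithmic factor. Two questions remain open.

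- For $r\le N<2r$, the factor $\ell_r$ can exceed two, and it equals $n$ at $N=r$. We do not know whether it can be replaced by a constant.
- Lemmas 1 and 2 use Gaussian noise, and extending them would require other anti-concentration estimates.

## References

[1] X. Ding, H. Wang, J. He, C. Chen, X. Guan, SVR-based observer design for unknown linear systems: Complexity and performance, arXiv:2205.07004 (2022).

[2] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu, On the sample complexity of the linear quadratic regulator, Foundations of Computational Mathematics 20 (2020).

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht, Learning without mixing: Towards a sharp analysis of linear system identification, COLT (2018).

[4] M. K. S. Faradonbeh, A. Tewari, G. Michailidis, Finite time identification in unstable linear systems, Automatica 96 (2018).

[5] T. Sarkar, A. Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, ICML (2019).

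[6] B. Nielsen, Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination, Nuffield College working paper (2008).

[7] P. C. B. Phillips, T. Magdalinos, Inconsistent VAR regression with common explosive roots, Econometric Theory 29 (2013).

[8] S. Tu, R. Frostig, M. Soltanolkotabi, Learning from many trajectories, Journal of Machine Learning Research 25 (2024).

[9] Y. Zhou, S. Tu, CLT-optimal parameter error bounds for linear system identification, arXiv:2604.21270 (2026).

[10] C. Heij, System identifiability from finite time series, Automatica 29 (1993).

[11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved algorithms for linear stochastic bandits, NeurIPS (2011).

[12] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Mathematical Research Letters 8 (2001).

[13] F. Hansen, G. K. Pedersen, Jensen's operator inequality, Bulletin of the London Mathematical Society 35 (2003).

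[14] A. Tsiamis, N. Matni, G. Pappas, Sample complexity of Kalman filtering for unknown systems, L4DC (2020).

[15] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces, Vol. I (2001).

[16] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Review 53 (2011).

[17] Z. Chen, J. J. Dongarra, Condition numbers of Gaussian random matrices, SIAM Journal on Matrix Analysis and Applications 27 (2005).

## Appendix A. Auxiliary Results

We use three published facts.

**Fact 1** [11, Theorem 1]. Let $(\mathcal F_k)$ be a filtration. Suppose $x_k$ is $\mathcal F_k$-measurable, and the scalar $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable and standard Gaussian given $\mathcal F_k$. Let $V=\sum_{k<t}x_kx_k^\top$ and $s=\sum_{k<t}x_k\varepsilon_k$. For deterministic $Y\succ0$, with probability at least $1-\delta'$,
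$$s^\top(Y+V)^{-1}s\le\log\det(I+Y^{-1}V)+2\log(1/\delta').$$

**Fact 2** [15, Theorem II.13]. Let $E$ be an $a\times b$ standard Gaussian matrix with $a\le b$, and let $h>0$. Each of $\|E\|\le\sqrt a+\sqrt b+h$ and $s_{\min}(E)\ge\sqrt b-\sqrt a-h$ holds with probability at least $1-e^{-h^2/2}$.

**Fact 3** [16, Proposition A.3], after [17]. If $E$ is $n\times N$ standard Gaussian, $N\ge n\ge2$ and $\nu=N-n+1$, then $\mathbb P(s_{\min}(E)\le h)\le(e\sqrt N h/\nu)^\nu$ for all $h>0$.

We also need an anti-concentration bound in the spirit of Carbery and Wright [12]. It compares a polynomial with its value at one chosen point.

**Lemma 4.** *Let $f$ be a strictly positive polynomial on $\mathbb R^q$ of degree at most $d$, where $q,d\ge1$. Let $\psi\sim\mathcal N(0,I_q)$ and $\psi_*\in\mathbb R^q$. Then*
$$\mathbb E\Big[\big(f(\psi_*)/f(\psi)\big)^{1/(2d)}\Big]\le14\sqrt{q+|\psi_*|^2}.$$

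*Proof.* Put $h=1/(q+|\psi_*|^2)\le1$. For $s\in(1,1+h]$, let $\psi_s=\psi_*+s(\psi-\psi_*)$, which has law $\mathcal N((1-s)\psi_*,s^2I)$. Completing the square shows that the density of $\psi$ divided by that of $\psi_s$ is at most
$$s^q\exp\Big(\frac{(s-1)|\psi_*|^2}{2(s+1)}\Big)\le e .$$
The expectation in the lemma is therefore at most $e$ times the same expectation with $\psi_s$ in place of $\psi$.

Fix $\psi$, and let $z_i$ be the complex roots of $s\mapsto f(\psi_s)$. There are at most $d$ of them. Since $s\le2$,
$$\frac{f(\psi_*)}{f(\psi_s)}=\prod_i\frac{|z_i|}{|s-z_i|}\le\prod_i\Big(1+\frac2{|s-\operatorname{Re}z_i|}\Big).$$
By the AM–GM inequality, the $1/(2d)$-th power of this product is at most $1+\frac{\sqrt2}d\sum_i|s-\operatorname{Re}z_i|^{-1/2}$. For any real $a$, the average of $|s-a|^{-1/2}$ over an interval of length $h$ is at most $2\sqrt{2/h}$. Averaging over $s$ gives the bound $e(1+4/\sqrt h)\le14/\sqrt h$. ∎

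In Appendices B–E and in the proof of Theorem 2(ii), we take $\sigma=1$. We write $\eta_k=Bu_k+w_k$. Its covariance $\Sigma$ satisfies $I\preceq\Sigma\preceq\bar\sigma^2I$, where $\bar\sigma=\sigma_w+M\sigma_u$.

## Appendix B. Proof of Lemma 1

Write $\kappa=\kappa_r$ and $\beta=\beta_r$, and let $A_0$ attain (2). Choose $F\in\mathbb R^{n\times r}$ with orthonormal columns such that $A-A_0=FF^\top(A-A_0)$. Define
$$Q=\mu I+\sum_{l=0}^{t-2}A^lFF^\top(A^l)^\top .$$

*Upper bound.* We have $\|A-A_0\|\le M+\kappa\le(1+M)\kappa$ and
$$A^j=A_0^j+\sum_{l<j}A^l(A-A_0)A_0^{j-1-l}.$$
For $j\le t-2$ and any vector $\theta$, it follows that
$$|\theta^\top A^j|\le(1+M)\kappa^2\Big(\sqrt\mu|\theta|+\sum_{l<j}|\theta^\top A^lF|\Big)\le(1+M)\kappa^2\sqrt{T\,\theta^\top Q\theta}.$$
Hence
$$\mathbb EV_t\preceq NT\bar\sigma^2\sum_{j\le t-2}A^j(A^j)^\top\preceq NT^3\bar\sigma^2(1+M)^2\kappa^4Q .$$
Since $\mu I\preceq Q$,
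$$\mathbb E\operatorname{tr}\big(Q^{-1}(\mu I+V_t)\big)\le2nNT^3\bar\sigma^2(1+M)^2\kappa^4\le\frac{\beta^4\delta}{8N}.$$
Markov's inequality gives the first claim.

*Lower bound.* By monotonicity we may assume $\mathcal I=\{1,\dots,r\}$. The case $r=0$ is trivial. Otherwise, collect the vectors $\Sigma^{-1/2}\eta_k^i$, for $i\le r$ and $k\le t-2$, into a standard Gaussian vector $\psi$ of dimension $q=nr(t-1)$. The states are linear in $\psi$, so $f(\psi)=\det(\mu I+V_t(\mathcal I))$ is a positive polynomial of degree at most $2n$.

Let $\psi_*$ be the noise sequence in which $\eta_0^i$ is the $i$-th column of $F$ and all later $\eta_k^i$ vanish. For this sequence, $[x_k^1,\dots,x_k^r]=A^{k-1}F$ when $k\ge1$, so $f(\psi_*)=\det Q$. Also $|\psi_*|^2\le r$, and thus $q+|\psi_*|^2\le nNT$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta/(8N)$,
$$\Big(\frac{\det Q}{f(\psi)}\Big)^{1/(4n)}\le\frac{112N\sqrt{nNT}}\delta\le\beta^{3/2}.$$
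This is the second claim. ∎

## Appendix C. Proof of Lemma 2

Let $\Gamma_k$ be the covariance of $x_k^i$. Put $H=\mathbb EV_t=N\sum_{k=1}^{t-1}\Gamma_k$ and $\Omega=H^{-1/2}V_tH^{-1/2}$. For each $k\ge1$, we have $[x_k^1,\dots,x_k^N]=\Gamma_k^{1/2}E_k$ with $E_k$ standard Gaussian. The $E_k$ need not be independent. With $R_k=E_kE_k^\top/N$ and $P_k=\sqrt NH^{-1/2}\Gamma_k^{1/2}$,
$$\Omega=\sum_kP_kR_kP_k^\top,\qquad\sum_kP_kP_k^\top=I .$$

For convex $\phi$, the trace form of Jensen's inequality [13] gives
$$\operatorname{tr}\phi(\Omega)\le\sum_k\operatorname{tr}\big(P_k\phi(R_k)P_k^\top\big).$$
To see this directly, take a unit eigenvector $a$ of $\Omega$. Then $a^\top\Omega a$ is a convex combination of the eigenvalues of the $R_k$, with weights $(a^\top P_kq)^2$, where $q$ runs over an orthonormal eigenbasis of $R_k$. Apply the scalar Jensen inequality and sum over an eigenbasis of $\Omega$.

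By rotation invariance, $\mathbb E\phi(R_k)=n^{-1}\mathbb E[\operatorname{tr}\phi(R_1)]\,I$. Therefore $\mathbb E\operatorname{tr}\phi(\Omega)\le\mathbb E\operatorname{tr}\phi(R_1)$. Take $\phi(x)=\max\{2-x/\tau,0\}$, where
$$1/\tau=2(eN/\nu)^2(16n/\delta)^{2/\nu}.$$
Fact 3 yields
$$\mathbb P(\lambda_{\min}(\Omega)\le\tau)\le2n\,\mathbb P(\lambda_{\min}(R_1)\le2\tau)\le2n\big(eN\sqrt{2\tau}/\nu\big)^\nu=\delta/8 .$$

Next, $\operatorname{tr}\Omega/n$ is the average of $N$ independent nonnegative Gaussian quadratic forms with mean one. Each form $q_i$ is a convex combination of $\chi_1^2$ variables, so $\mathbb Ee^{q_i/4}\le\sqrt2$. By Chernoff's bound, $\operatorname{tr}\Omega/n\le2+4\log(8/\delta)/N$ with probability at least $1-\delta/8$.

Set $Y=\tau H$. On these two events $Y\preceq V_t$. Using $\tau\le1$ and $N\ge2$,
$$\frac1n\log\det(I+Y^{-1}V_t)\le\log\Big(1+\frac{\operatorname{tr}\Omega}{n\tau}\Big)\le\log\frac1\tau+2+\frac1N\log\frac1\delta .$$
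Let $b=\log(eN/\nu)\ge1$. Then
$$\frac{\log(16n)}\nu\le\frac{\log(16\nu)}\nu+\log\frac N\nu\le\log16+b-1\le3b.$$
Hence $\log(1/\tau)\le9b+(2/\nu)\log(1/\delta)$. Since $\nu\le N$, the claim follows. ∎

## Appendix D. Proof of Lemma 3

We drop the subscript $t$. Partition the roll-outs into groups $\mathcal I_1,\dots,\mathcal I_\ell$, and write $V^j=V(\mathcal I_j)$ and $S^j=S(\mathcal I_j)$. Let $Y_j\succ0$ be any matrix determined by the roll-outs outside $\mathcal I_j$, and put $\Lambda_j=\log\det(I+Y_j^{-1}V^j)$.

Take a $\frac12$-net of the unit sphere of $\mathbb R^{n+m}$ with at most $5^{n+m}$ points. Apply Fact 1 to group $j$, conditionally on the other groups, with noise $a^\top\xi_k^i$ for a net point $a$. The samples are ordered by roll-out and then by time. By a union bound, with probability at least $1-\ell\delta_1$, for all $j$, all net points $a$ and all $\theta$,
$$2\theta^\top S^ja-\theta^\top(V^j+Y_j)\theta\le b_j:=\Lambda_j+2(n+m)\log5+2\log\frac1{\delta_1}.$$
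Summing over $j$ and maximizing over $\theta$ gives $|(V+\sum_jY_j)^{-1/2}Sa|^2\le\sum_jb_j$. Passing from the net to the sphere costs a factor $4$. On this event, therefore,
$$\sum_jY_j\preceq V+\mu I\quad\Longrightarrow\quad SS^\top\preceq8\Big(\sum_jb_j\Big)(V+\mu I). \tag{7}$$

It remains to choose the groups and the $Y_j$ so that the premise of (7) holds and $\sum_jb_j\le14D$. Under (a), write $\beta=\beta_r$ and take $\delta_1=\delta/(8N)\ge1/\beta$. Note that $\log\beta\ge5$.

*Condition (a) with $\ell_r<n$.* Here $N>r$. Use $\ell=\ell_r=\lceil N/(N-r)\rceil$ groups of size at most $N-r$, so that the complement of each group contains at least $r$ roll-outs. Set
$$Y_j=\frac1\ell\,(\mu I+V-V^j).$$
Then $\sum_jY_j=\mu I+(1-1/\ell)V$, so the premise holds. Apply Lemma 1 to the $\ell$ complements. Outside an event of probability $(\ell+1)\delta_1$,
$$\Lambda_j\le n\log\ell+\log\frac{\det(\mu I+V)}{\det(\mu I+V-V^j)}\le11n\log\beta$$
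for all $j$. Thus $b_j\le14(n\log\beta+m)$. The total failure probability is at most $(2\ell+1)\delta_1\le3\delta/8$, because $\ell\le N$.

*Condition (a) with $\ell_r=n$.* Use one group. By Lemma 1, outside an event of probability $2\delta_1$, the eigenvalues of $Q^{-1}(\mu I+V)$ are at most $\beta^4$ and their product is at least $\beta^{-6n}$. The smallest is therefore at least $\beta^{4-10n}$. So $Y_1=\beta^{4-10n}Q$ satisfies the premise, and
$$\Lambda_1\le n\log(1+\beta^{10n})\le11n^2\log\beta.$$
Hence $b_1\le14n(n\log\beta+m)$. The total failure probability is at most $3\delta_1$.

*Condition (b).* Use one group, the matrix $Y$ of Lemma 2, and $\delta_1=\delta/8$. With probability at least $1-3\delta/8$, (7) applies with
$$b_1\le17n\log\frac{eN}\nu+4m+3\Big(1+\frac n\nu\Big)\log\frac1\delta\le14D .$$
∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

Every admissible $D$ satisfies $n+m+2\log(8/\delta)\le3D$. Since $N_0\ge1800D$ and $W$ is independent of $U$, Fact 2 shows that each of
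$$\sum_i\sum_{k\le T-2}\xi_k^i\xi_k^{i\top}\succeq\frac{N_0}2I,\qquad\|W\Pi_U\|^2\le9\sigma_w^2D \tag{8}$$
holds with probability at least $1-\delta/8$. We work on the event where (8) holds and Lemma 3 holds for both horizons. This event has probability at least $1-\delta$.

*Step 1: excitation of the states.* We use a one-step expansion of the Gram matrix, as in [5]. Fix $\theta$, and put $\varphi=A^\top\theta$ and $a=[\Sigma_w^{1/2},\ \sigma_uB]^\top\theta$. Then $\theta^\top x_{k+1}=\varphi^\top x_k+a^\top\xi_k$ and $\mu|\varphi|^2\le|\theta|^2\le|a|^2$. Lemma 3 gives
$$2|\varphi^\top S_{T-1}a|\le\varphi^\top(V_{T-1}+\mu I)\varphi+112D|a|^2.$$
Consequently,
$$\theta^\top V_T\theta\ge\varphi^\top V_{T-1}\varphi+2\varphi^\top S_{T-1}a+\frac{N_0}2|a|^2\ge\Big(\frac{N_0}2-112D-1\Big)|a|^2\ge\frac{N_0}4|\theta|^2 .$$
In particular, $V_T=XX^\top\succeq\mu I$. Lemma 3 at horizon $T$ now gives $S_TS_T^\top\preceq224D\,XX^\top$, and hence
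$$\|W\Pi_X\|^2\le224\sigma_w^2D,\qquad\|U\Pi_X\|^2\le224\sigma_u^2D. \tag{9}$$

*Step 2: joint excitation.* By (8), $UU^\top\succeq\frac12\sigma_u^2N_0I$. For any $\theta$ and $b$, (9) and $448D\le N_0/4$ give
$$|X^\top\theta+U^\top b|^2\ge\tfrac12|X^\top\theta|^2-2|\Pi_XU^\top b|^2+|U^\top b|^2\ge\tfrac12|X^\top\theta|^2+\tfrac12|U^\top b|^2 .$$
Since $\sigma_u\ge1$, we obtain $G\succeq\frac12\operatorname{diag}(XX^\top,UU^\top)\succeq\frac{N_0}8I$.

*Step 3: the error.* By Step 2, (8) and (9),
$$\|WZ^\top G^{-1/2}\|^2\le2\|W\Pi_X\|^2+2\|W\Pi_U\|^2\le466\sigma_w^2D\le22^2\sigma_w^2D .$$
The event does not depend on $\gamma$. Undoing the normalization and using the first identity in (3) proves (5), since $22\sqrt8\le63$.

For the intervals in Corollary 1, multiply the matrix in the first bound of (5) by the $j$-th column of $G^{-1/2}$, whose norm is $\sqrt{(G^{-1})_{jj}}$. For (6), use the second identity in (3), together with $\|\Theta\|\le\sqrt2M$ and $\|G^{1/2}(G+\gamma I)^{-1}\|\le(\lambda_G+\gamma)^{-1/2}$. ∎

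## Appendix F. Proof of Theorem 2

**Part (i).** Let $r=g(A)$. By the rational canonical form, $A$ is similar over $\mathbb R$ to a block diagonal matrix consisting of a block of spectral radius at most one and $r$ companion blocks. A rank-one change makes each companion block nilpotent. This gives $A_0$ with $\operatorname{rank}(A-A_0)\le r$ and $\rho(A_0)\le1$, so $\kappa_r=\mathcal O(T^{n-1})$. For $\delta=1/T$, condition (a) holds with $D=\mathcal O(\log T)$, and (6) gives the claim.

**Part (ii).** Let $|\lambda|>1$ have geometric multiplicity above $N$. There is a data-dependent unit vector $\theta\in\mathbb C^n$ with $\theta^*A=\lambda\theta^*$ and $\theta^*x_T^i=0$ for all $i$. As in [6, 7], we solve the recursion backward in time in this direction:
$$\theta^*x_k^i=\theta^*\zeta_k^i,\qquad\zeta_k^i=-\sum_{j=0}^{T-1-k}\lambda^{-j-1}\eta_{k+j}^i .$$
Let $\mathcal Z$ have columns $\zeta_k^i$. This matrix does not depend on $\theta$.

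*Step 1: correlation with the noise.* By the triangle inequality, $\|\mathcal Z\|_F\le\|BU+W\|_F/(|\lambda|-1)$. In $\bar\lambda W\mathcal Z^*/(NT)$, the terms with $j=0$ converge to $-\Sigma_w$. Entry by entry, the remaining terms are centered and uncorrelated, with total variance $\mathcal O(1/T)$. So for some constant $c_1$, with probability tending to one,
$$\|W\|_F,\ \|\mathcal Z\|_F\le c_1\sqrt T,\qquad\Big\|\frac{\bar\lambda W\mathcal Z^*}{NT}+\Sigma_w\Big\|\le\frac14. \tag{10}$$
Put $s=\min\{1,1/(2|\lambda|^2c_1^2)\}$.

*Step 2: removing the large modes.* We construct a deterministic orthogonal projection $\Pi$ and a constant $c_2$ such that, with probability tending to one,
$$\|Z\Pi\|_F\le c_2\sqrt T,\qquad\|W(I-\Pi)\|_F^2\le sT/2. \tag{11}$$

Let $\chi(z)=\sum_{j\le n}\chi_jz^j$ be the characteristic polynomial of $A$. Let $\mathcal T$ be the $T\times(T-n)$ matrix whose column $k$ has $\chi_0,\dots,\chi_n$ in rows $k,\dots,k+n$ and zeros elsewhere. By the Cayley–Hamilton theorem, $\sum_j\chi_jx_{k+j}$ is a fixed linear function of $\eta_k,\dots,\eta_{k+n-1}$. The block $Z^i$ of $Z$ belonging to roll-out $i$ therefore satisfies $\|Z^i\mathcal T\|_F=\mathcal O(\sqrt T)$ with probability tending to one.

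The matrix $\mathcal T$ is obtained by deleting $n$ columns from a circulant matrix with singular values $|\chi(e^{2\pi\mathrm il/T})|$, $0\le l<T$. Fix $a>0$ with $2aN\operatorname{tr}\Sigma_w\le s/2$. Since $\chi$ has finitely many zeros, there is $\tau>0$ such that, for large $T$, at most $aT$ of these values are below $\tau$.

Let $\Pi_0$ be the spectral projection of $\mathcal T\mathcal T^\top$ for $[\tau^2,\infty)$. Then $\Pi_0\preceq\mathcal T\mathcal T^\top/\tau^2$, and $\operatorname{rank}(I-\Pi_0)\le aT+n$ by interlacing. The projection $\Pi=\operatorname{diag}(\Pi_0,\dots,\Pi_0)$ satisfies the first bound in (11). The second follows from the law of large numbers, because $\|W(I-\Pi)\|_F^2$ is a sum of at most $N(aT+n)$ independent copies of $|w_0|^2$.

*Step 3: contradiction.* Fix $c>0$ with $2c\|\Theta\|\le s$ and $4cc_1c_2<s$. Suppose (10) and (11) hold, and $\|\Delta\Theta\|<c$ for some $\gamma$. Write $\omega=\theta^*W$ and $y=\theta^*X=\theta^*\mathcal Z$.

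By linearity of the normal equations, the row $b=\theta^*\tilde\Theta$ minimizes $|\theta^*X_+-bZ|^2+\gamma|b|^2$ over complex rows. Compare it with $b'=\theta^*\Theta-s\lambda[\theta^*,\ 0]$. We have
$$|b'|^2=|\theta^*\Theta|^2-(2s-s^2)|\lambda|^2\le|\theta^*\Theta|^2-s\le|b|^2.$$
So the residual of $b$ is no larger than that of $b'$. By (10) and $\Sigma_w\succeq I$,
$$|\omega+\theta^*\Delta\Theta Z|^2\le|\omega+s\lambda y|^2\le|\omega|^2-\tfrac32sT+s^2|\lambda|^2c_1^2T\le|\omega|^2-sT .$$
On the other hand, (10) and (11) give
$$|\omega+\theta^*\Delta\Theta Z|^2\ge|\omega\Pi+\theta^*\Delta\Theta Z\Pi|^2\ge|\omega|^2-\tfrac12sT-2cc_1c_2T>|\omega|^2-sT .$$
This is a contradiction.

**Part (iii).** It suffices to treat $n=N+1$. Any further coordinates can be given zero dynamics and independent unit noise under all hypotheses. Let $\mathbb P_0$ correspond to $A=2I$ and $\Sigma_w=I$. For a real unit vector $\theta$, let $\mathbb P_\theta$ correspond to
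$$A_\theta=2I-\tfrac32\theta\theta^\top,\qquad\Sigma_w=I-\tfrac34\theta\theta^\top .$$
Only the law of $\theta^\top x_k$ differs between the two models. For a transition of this coordinate from $y$ to $y'$, the density ratio is
$$2\exp\big(-\tfrac12(2y'-y)^2+\tfrac12(y'-2y)^2\big)=2\exp\big(-\tfrac32(y'^2-y^2)\big).$$
The product telescopes. With $X_T=[x_T^1,\dots,x_T^N]$,
$$d\mathbb P_\theta/d\mathbb P_0=2^{NT}\exp\big(-\tfrac32|\theta^\top X_T|^2\big).$$

Under $\mathbb P_0$, the entries of $X_T$ have variance at most $4^T$. So there is $b$, independent of $T$, such that $\mathcal E=\{\|X_T\|\le2^Tb\}$ has probability at least $1/2$. The matrix $X_T$ has a unit left null vector $\theta_0$. On $\mathcal E$, we have $|\theta^\top X_T|\le b$ throughout the cap $|\theta-\theta_0|\le2^{-T}$. This cap of the $N$-dimensional sphere has normalized measure at least $c_N2^{-NT}$, with $c_N>0$. Hence the uniform mixture $\bar{\mathbb P}=\int\mathbb P_\theta\,d\theta$ satisfies
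$$d\bar{\mathbb P}/d\mathbb P_0\ge c_Ne^{-3b^2/2}\quad\text{on }\mathcal E .$$

Let $\hat A$ be any estimator, and put $\mathcal A=\{\|\hat A-2I\|<3/4\}$. Consistency under $\mathbb P_0$ gives $\liminf_T\bar{\mathbb P}(\mathcal A)>0$. Since $\|A_\theta-2I\|=3/2$, consistency under every $\mathbb P_\theta$ gives $\bar{\mathbb P}(\mathcal A)\to0$ by dominated convergence. These conclusions are incompatible. ∎

## Appendix G. Proofs of Theorems 3 and 4

For stable $F$, Cauchy's formula $F^k=\frac1{2\pi\mathrm i}\oint_{|z|=1}z^k(zI-F)^{-1}dz$ gives $\|F^k\|\le1/\operatorname{mg}(F)$. Taking $A_0=A-KC$ in (2) shows that $\kappa_p\le1/\alpha$. As $\ell_p\le2$, the stated $D$ is admissible, and (6) holds with probability at least $1-\delta$.

The margin is $1$-Lipschitz in the spectral norm. Thus $\operatorname{mg}(\tilde A-KC)\ge\alpha-\epsilon\ge2\alpha/3$, and every $L\in\mathcal L$ has $\operatorname{mg}(A-LC)\ge2\alpha/3-\epsilon\ge\alpha/3$. This proves Theorem 3.

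For Theorem 4, the minimizer exists because $\mathcal L$ is closed and nonempty, $j(\tilde A,\cdot)$ is continuous on it, and $j(\tilde A,L)\ge\sigma_v\|L\|_F$. Split the solution of (4) into a decaying transient, the response to $-w_k+Lv_k$, and the response to $-\Delta\Theta z_k$. The filter $(zI-\tilde A+LC)^{-1}$ has gain at most $3/(2\alpha)$. Minkowski's inequality and $K\in\mathcal L$ give
$$\sqrt J\le j(\tilde A,L)+\frac{3\epsilon}{2\alpha}P_z\le j(\tilde A,K)+\frac{3\epsilon}{2\alpha}P_z .$$
Finally, the resolvent identity
$$(zI-\tilde A+KC)^{-1}=\big[I-(zI-\tilde A+KC)^{-1}\Delta A\big](zI-A+KC)^{-1}$$
yields $j(\tilde A,K)\le\big(1+\frac{3\epsilon}{2\alpha}\big)j(A,K)$. ∎
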